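# The Price of Stability in Moment Matching for LPV State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching turns an affine discrete-time linear parameter-varying (LPV) model into an $N$-partial realization whose order is the dimension $r$ of the $N$-partial reachability space. We ask how many states are needed if the original model is exponentially stable under arbitrary scheduling and the reduced model must be stable too. The worst case is taken over models of any order and with any number of scheduling variables. For fixed $N$ and any fixed decay rate $\rho\in(0,1)$, the answer is $(N+1-o(1))r$ as $r\to\infty$. More generally, it is $\Theta(rK)$ with $K=\min\{N,\,1+\ln r/\ln(1/\rho)\}$, provided that $N\le r/2$ and $K\le r^{1/6}$. The lower bounds hold for all affine reduced models, whether or not they come from a projection. The examples use exponentially many scheduling variables.

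## I. INTRODUCTION

Consider a discrete-time LPV state-space (LPV-SS) representation

$$\Sigma:\quad x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t). \tag{1}$$

The scheduling signal moves freely in a compact set $\mathbb P\subset\mathbb R^{n_p}$ with non-empty interior. The dependence on it is affine: $A(p)=A_0+\sum_iA_ip_i$, and likewise for $B$ and $C$.

Baştuğ, Petreczky, Tóth, Wisniewski, Leth and Efimov [1] reduce (1) by projecting onto its $N$-partial reachability space $\mathscr R_N(\Sigma)$. The reduced model has $r=\dim\mathscr R_N(\Sigma)$ states and retains all sub-Markov parameters of length at most $N$. It carries no stability guarantee.

**Contribution of the paper.** We determine the worst-case cost of adding that guarantee, with no bound on the order of $\Sigma$ or on $n_p$.

- A stable $N$-partial realization with $(N+1)r$ states always exists. For fixed $N$ and $r\to\infty$, the factor $N+1$ is optimal. This remains true if the decay rate of $\Sigma$ is as small as $r^{-c/N}$, where $c>0$ is an absolute constant.
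- For decay rate $\rho$, the optimal factor is $K=\min\{N,1+\ln r/\ln(1/\rho)\}$ up to absolute constants, whenever $N\le r/2$ and $K\le r^{1/6}$.

In particular, no choice of left inverse in [1], and no other affine matching method, can always preserve stability with $O(r)$ states uniformly in $N$.

**Motivation.** An attraction of [1] is that it needs no quadratic Lyapunov function. Its authors name the absence of error bounds as its main drawback. An error bound that is uniform in time requires a reduced model with bounded impulse response, so stability is the first thing to secure.

If a quadratic Lyapunov function exists, stability costs nothing. Baştuğ, Hetel and Petreczky [2, Lemma 2] show this for switched systems by projecting orthogonally in the Lyapunov inner product. Their result covers all stable time-invariant systems, although *minimal* partial realizations of such systems can be unstable [3]. The stability of minimal *complete* realizations is studied in [4].

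The closest negative result we know is due to Epperlein and Wirth [5]. They use projection constants to construct matrix families whose principal submatrices have a larger joint spectral radius in every basis, and they also bound this increase. That result concerns compressions of the given matrices. A partial realization may add states and use unrelated matrices, and our lower bound must exclude these possibilities too. We know of no earlier superlinear lower bound in $r$ for stable $\Sigma$.

**Outline.** Section II fixes the definitions. Section III states the problem and collects the tools. Section IV states the main theorem and proves the upper bound. Section V constructs the examples and proves the lower bound.

## II. LPV-SS REPRESENTATIONS AND THEIR STABILITY

We write $|x|$ for the Euclidean norm and $e_j$ for the standard basis vectors. For a word $w=j_1\cdots j_m$, put $|w|=m$ and $A_w=A_{j_1}\cdots A_{j_m}$. The empty word is $\emptyset$. The same notation applies to other matrix families.

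**Definition 1** ([1]). The *sub-Markov parameters of length $m$* are the matrices $C_iA_wB_j$ with $|w|=m$. An *$N$-partial realization* of $\Sigma$ is a representation $\bar\Sigma$ of the form (1), on the same set $\mathbb P$, with the same sub-Markov parameters of length at most $N$. The space $\mathscr R_N(\Sigma)$ is spanned by the columns of all $A_wB_j$ with $|w|\le N$.

**Definition 2.** The *rate* of $\Sigma$ is the joint spectral radius

$$\rho(\Sigma)=\lim_{t\to\infty}\ \max_{p(1),\dots,p(t)\in\mathbb P}\|A(p(t))\cdots A(p(1))\|^{1/t}.$$

We call $\Sigma$ *stable* if $\rho(\Sigma)<1$.

For every $\lambda>\rho(\Sigma)$ there is a norm on the state space in which $\|A(p)\|\le\lambda$ for all $p\in\mathbb P$ [6].

Our examples are *simplex representations*. Such a representation is specified by finitely many matrices $A_\alpha$, called modes, and by constant matrices $B$ and $C$. The set $\mathbb P$ is a standard simplex with one vertex per mode, and $A(p)$ takes the value $A_\alpha$ at vertex $\alpha$. By convexity, the modes determine the rate.

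Let $\bar\Sigma$ be an $N$-partial realization of a simplex representation, and let $T_\alpha$ be the value of $\bar A(p)$ at vertex $\alpha$. Multilinearity gives

$$\bar C_0T_w\bar B_0=CA_wB\quad\text{for all words } w \text{ of at most } N\text{ modes}. \tag{2}$$

## III. STABLE MOMENT MATCHING: PRELIMINARIES

**Problem 1.** Let $N,r\ge1$ and $0<\rho<1$. Find the least integer $F(N,r,\rho)$ such that every $\Sigma$ with $\dim\mathscr R_N(\Sigma)\le r$ and $\rho(\Sigma)\le\rho$ has a stable $N$-partial realization of order at most $F(N,r,\rho)$.

The example $A=0$, $B=C=I_r$ shows that $F\ge r$. We use four published results, in which all implied constants are absolute.

**(T1) Kadec–Snobar [7].** A $d$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt d$.

**(T2) Kashin, Garnaev–Gluskin [8].** For $1\le m<n$ there is a linear surjection $f:\mathbb R^n\to\mathbb R^m$ such that $|x|\le O\big(\sqrt{\ln(en/m)/m}\big)\|x\|_1$ on $\ker f$.

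**(T3) Kassabov [9, Theorem 3].** The symmetric groups have generating sets of bounded size whose Cayley graphs have a uniform spectral gap.

**(T4) Pisier [10].** Let $\varphi$ map $\{\pm1\}^n$ into an $M$-dimensional normed space. For uniformly distributed $s$, put $v_l=\mathbb E[s_l\varphi(s)]$. Then

$$\Big(\mathbb E\big\|\textstyle\sum_ls_lv_l\big\|^2\Big)^{1/2}\le O(\ln(M+1))\max_s\|\varphi(s)\|.$$

We need the following consequence of (T4). If $M\le n^2$, $x\in\mathbb R^n$, and $g$ is a standard Gaussian vector, then

$$\Big(\mathbb E\big\|\textstyle\sum_lg_lx_lv_l\big\|^2\Big)^{1/2}\le O(\ln^{3/2}n)\,\|x\|_\infty\max_s\|\varphi(s)\|. \tag{3}$$

Indeed, the function $a\mapsto\mathbb E\|\sum_la_ls_lv_l\|^2$ is convex and takes the same value at every vertex of $[-1,1]^n$. Now condition on the numbers $|g_l|$ and use $\mathbb E\|g\|_\infty^2=O(\ln n)$.

The next lemma supplies sparse orthogonal matrices that spread out vectors, even when projections are inserted between them. Combining permutation expanders with a Fourier-type matrix is an idea of Harrow and Low [11]. Below, $\gamma$ and the $\gamma_t$ are independent and uniform on $\{1,\dots,q\}$, and $\|Q\|_{\rm hs}=n^{-1/2}\|Q\|_F$ is the normalized Frobenius norm.

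**Lemma 1 (Sparse mixing).** There is an absolute constant $\beta\ge1$ with the following property. Let $b\ge128$ be a power of two with $b\mid n$ and $b^2\le n$. Put $\ell=2\lceil2\ln n/\ln b\rceil$. Then there are orthogonal $n\times n$ matrices $S_1,\dots,S_q$, with $2\le q\le b^\beta$, such that:

1. $\|S_\gamma x\|_1\le\sqrt b\,\|x\|_1$ for all $\gamma$ and $x$.
2. $\|\mathbb E\,S_\gamma QS_\gamma^{\mathrm T}-\frac{\operatorname{tr}Q}{n}I\|_{\rm hs}\le\frac6b\|Q\|_{\rm hs}$ for all $Q$.
3. For all fixed orthogonal projections $P_0,\dots,P_{\ell-1}$ and all $j$,
$$\mathbb E\|S_{\gamma_\ell}P_{\ell-1}\cdots S_{\gamma_1}P_0e_j\|_\infty\le2n^{-1/4}.$$

*Proof.* Run the lazy random walk from (T3) for $O(\ln b)$ steps. This gives a random permutation matrix $\Pi$, uniform on a list of length $b^{O(1)}$. In every orthogonal representation of the symmetric group, its mean is within $1/b$ of the projection onto the invariant vectors, in operator norm.

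Let $\Delta$ be diagonal, with half of its diagonal entries equal to $1$ and half equal to $-1$. Put $\Xi=\Pi\Delta\Pi'$, where $\Pi'$ is an independent copy of $\Pi$. For $k\in\{2,4\}$, let $\mathcal E_k$ be the orthogonal projection onto the $k$-tensors invariant under all signed permutations.

Between two projections onto permutation-invariant tensors, $\Delta^{\otimes k}$ can be replaced by its average over all balanced sign patterns. This average is diagonal. Its entry is $1$ if every index occurs an even number of times. Otherwise its entry is $-1/(n-1)$ or $3/((n-1)(n-3))$. Therefore $\|\mathbb E\,\Xi^{\otimes k}-\mathcal E_k\|\le3/b$.

Let $H$ be block diagonal, with symmetric orthogonal Hadamard blocks of size $b$. Let $S_1,\dots,S_q$ list, with multiplicity, the values of $\Xi H\Xi'$, where $\Xi'$ is an independent copy of $\Xi$. Part 1 is immediate, and

$$\|\mathbb E\,S_\gamma^{\otimes k}-\mathcal E_kH^{\otimes k}\mathcal E_k\|\le6/b. \tag{4}$$

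The range of $\mathcal E_2$ is spanned by the identity matrix, so part 2 follows.

The range of $\mathcal E_4$ has an orthonormal basis consisting of $\Omega=n^{-1/2}\sum_le_l^{\otimes4}$ and the three arrangements of

$$(n(n-1))^{-1/2}\sum_{l\ne l'}e_l\otimes e_l\otimes e_{l'}\otimes e_{l'}.$$

If $|x|\le1$, the component of $x^{\otimes4}$ in the span of these last three tensors has norm at most $2/n$. Also $\langle\Omega,H^{\otimes4}\Omega\rangle=1/b$. Hence

$$|\mathcal E_4H^{\otimes4}\Omega|\le1/b+2/\sqrt n\le3/b.$$

Let $x$ be a random vector with $|x|\le1$, independent of $\gamma$. These estimates and (4) give

$$|\mathbb E(S_\gamma x)^{\otimes4}|\le\tfrac9b\,|\mathbb E\,x^{\otimes4}|+\tfrac2n.$$

The same holds for $S_\gamma^{\mathrm T}$. A fixed orthogonal projection does not increase $|\mathbb E\,x^{\otimes4}|$. Since $9/b\le b^{-1/2}$, this norm is at most $4/n$ after $\ell/2$ steps.

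Split the product in part 3 into independent halves $J_2J_1$. For each $l$,

$$\mathbb E\langle e_l,J_2J_1e_j\rangle^4=\big\langle\mathbb E(J_2^{\mathrm T}e_l)^{\otimes4},\,\mathbb E(J_1e_j)^{\otimes4}\big\rangle\le16/n^2.$$

Summing over $l$ and applying Jensen's inequality proves part 3. ∎

**Lemma 2 (Longer horizons).** For every simplex representation $\Sigma$ there is a simplex representation $\Sigma'$ with the same rate and with $\dim\mathscr R_{N+1}(\Sigma')=\dim\mathscr R_N(\Sigma)+1$. Every stable $(N+1)$-partial realization of $\Sigma'$ yields a stable $N$-partial realization of $\Sigma$ of the same order.

*Proof.* Add a state direction $e$, annihilated by $C$ and by the old modes, and make $e$ the input matrix. For each column of $B$, add a mode that sends $e$ to that column and annihilates the old state space. All modes map into the old space, so the rate is unchanged. Moreover $\mathscr R_{N+1}(\Sigma')=\mathbb Re\oplus\mathscr R_N(\Sigma)$.

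Given a partial realization of $\Sigma'$, keep its matrix $\bar C_0$ and its matrices $T_\alpha$ for the old modes. As input columns, take the vectors $T_\alpha\bar B_0$ for the new modes. The rate does not increase, and (2) gives the required matching. ∎

## IV. THE ORDER OF STABLE PARTIAL REALIZATIONS

**Theorem 1.** There is an absolute constant $c>0$ such that the following hold.

(a) Fix $N\ge1$, and let $r^{-c/N}\le\rho_r<1$ for all large $r$. Then

$$\lim_{r\to\infty}\frac{F(N,r,\rho_r)}{r}=N+1.$$

In particular, this holds for every constant rate $\rho\in(0,1)$.

(b) Let $1\le N\le r/2$, $0<\rho<1$ and $K=\min\{N,\,1+\ln r/\ln(1/\rho)\}$. Then

$$c\,r\min\{K,r^{1/6}\}\le F(N,r,\rho)\le2rK.$$

The upper bounds come from projecting only once every $L$ steps.

**Theorem 2.** Let $\dim\mathscr R_N(\Sigma)\le r$ and $\lambda>\rho(\Sigma)$. For each integer $1\le L\le N$, there is an $N$-partial realization of order at most $Lr$ and rate at most $r^{1/(2L)}\lambda$. There is also one of order at most $(N+1)r$ and rate $0$.

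*Proof.* Choose a norm in which $\|A(p)\|\le\lambda$ on $\mathbb P$. By (T1), there is a projection $Q:\mathscr R_N\to\mathscr R_{N-L}$ of norm at most $\sqrt r$. As the new state space, take the external direct sum

$$\mathscr R_{N-L+1}\oplus\cdots\oplus\mathscr R_N.$$

For $t<N$, let $\bar A_i$ map summand $t$ to summand $t+1$ by $A_i$. Let it map summand $N$ to summand $N-L+1$ by $A_iQ$. Let $\bar B_i$ be $B_i$ placed in the summand whose index is divisible by $L$. Let $\bar C_i$ act as $C_i$ on each summand.

We claim that for $|w|=m\le N$, the matrix $\bar A_w\bar B_j$ equals $A_wB_j$ placed in the summand congruent to $m$ modulo $L$. The step from $m$ to $m+1\le N$ uses $Q$ only if $m\equiv N\pmod L$. In that case $m\le N-L$, so $Q$ fixes the columns of $A_wB_j$. The claim follows by induction, and it gives the required matching.

In the sum norm, every product of $L$ matrices $\bar A(p)$ has norm at most $\sqrt r\,\lambda^L$. This bounds the rate. For the last assertion, use the summands $\mathscr R_0,\dots,\mathscr R_N$ and $Q=0$. ∎

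If $L>\ln r/(2\ln(1/\rho))$ and $\lambda$ is close enough to $\rho$, then $r^{1/(2L)}\lambda<1$. Both upper bounds in Theorem 1 follow.

## V. WORST-CASE EXAMPLES

The examples have an $n$-dimensional Euclidean core, followed by a thin delay line of length $L$. A much larger stabilizing part lies beyond the delay line and does not contribute to $\mathscr R_L$.

A small partial realization must reproduce the core dynamics on a subspace that is not far from invariant. Lemma 1 lets us follow these dynamics beyond the matched horizon. Pisier's inequality then shows that a space of small dimension cannot absorb the resulting growth.

### A. Construction

Throughout, $n$ exceeds a sufficiently large absolute constant. Call the parameters $(n,b,L,D,\delta)$ *admissible* if $b\ge128$ is a power of two dividing $n$, $L$ and $D$ are positive integers, $0<\delta\le1$, and

$$L\le n^{1/6},\qquad b^{\beta D}\le n^{0.01},\qquad \Pr[\operatorname{Bin}(L,\delta)>D]\le1/n. \tag{5}$$

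Take $S_1,\dots,S_q$ from Lemma 1. Put $Z=\mathbb R^n$, $\Gamma=n^{0.4}$ and $m=\lceil n^{0.81}\rceil$. By (T2), there is a surjection $f:Z\to\mathbb R^m$ with

$$|x|\le\|x\|_1/\Gamma\quad\text{on }\ker f. \tag{6}$$

For $1\le t\le L$ and each word $w$ over $\{1,\dots,q\}$ with $|w|\le D$, let $V_{t,w}$ be a copy of $\mathbb R^m$. Write $[y]_{t,w}$ for the vector $y$ in this copy. Define

$$W=Z\oplus\bigoplus_{t\le L,\;w}V_{t,w},\qquad W_0=Z\oplus\bigoplus_{t<L,\;w}V_{t,w}.$$

By (5),

$$\dim W\le n+2Lq^Dm\le n+n^{0.99}. \tag{7}$$

For $x\in Z$, put $\iota_{t,w}x=S_wx+[fx]_{t,w}$. Introduce the weights

$$\omega_{t,d}=1+\Gamma\Pr[d+\operatorname{Bin}(L-t,\delta)>D].$$

They satisfy $\omega_{t,d}\ge1$, $\omega_{1,0}\le2$ and $\omega_{t,D+1}>\Gamma$. For $t<L$ they also satisfy

$$\omega_{t,d}=(1-\delta)\omega_{t+1,d}+\delta\,\omega_{t+1,d+1}. \tag{8}$$

Give $W$ the quotient norm

$$\|v\|_W=\min\Big\{|z|+\frac1\Gamma\sum_{t,w}\omega_{t,|w|}\|x_{t,w}\|_1\ :\ v=z+\sum_{t,w}\iota_{t,w}x_{t,w}\Big\}, \tag{9}$$

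where $z$ and the $x_{t,w}$ range over $Z$.

If the $V_{t,w}$-component of $v$ vanishes, then $fx_{t,w}=0$. By (6), that term can be moved into $z$ without increasing the cost. Consequently $\|z\|_W=|z|$ on $Z$. For the same reason, when $v\in W_0$ the minimum is attained without terms having $t=L$.

We define three kinds of linear maps $W_0\to W$.

*Mixing modes.* For each $\gamma$, put

$$A_\gamma z=(1-\delta)z+\delta S_\gamma z,\qquad A_\gamma[y]_{t,w}=(1-\delta)[y]_{t+1,w}+\delta[y]_{t+1,\gamma w}.$$

The last term is omitted if $|w|=D$.

*Loading modes.* Fix a finite set of unit vectors $\theta$ such that each unit vector $z\in Z$ has $\langle\theta,z\rangle\ge1/2$ for some $\theta$. Extend $\langle\theta,\cdot\rangle$ to a functional $\tilde\theta$ of norm one on $W$. For each $\theta$ and each $j\le n$, put

$$A_{\theta,j}v=\tfrac\Gamma2\,\tilde\theta(v)\,\iota_{1,\emptyset}e_j.$$

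*Sign modes.* Let $v_Z$ denote the $Z$-component of $v$, and let $\kappa=\Gamma/(2\sqrt{bn})$. For each $s\in\{\pm1\}^n$ and each $\gamma$, put

$$A_{s,\gamma}v=\kappa\,\iota_{1,\emptyset}\big(\operatorname{diag}(s)S_\gamma v_Z\big).$$

**Lemma 3.** These maps extend to the modes of a simplex representation $\Sigma$ on a space containing $W$, such that $B$ is the inclusion of $Z$, $C=I$, and

$$\rho(\Sigma)\le1+\delta,\qquad\mathscr R_L(\Sigma)\subseteq W.$$

*Proof.* We first check that every map is a contraction for (9). A mixing mode is a contraction on $Z$. For $t<L$ and $|w|<D$,

$$A_\gamma\iota_{t,w}x=(1-\delta)\iota_{t+1,w}x+\delta\,\iota_{t+1,\gamma w}x.$$

For $|w|=D$, the second term becomes $\delta S_{\gamma w}x$. Its norm is $\delta|x|\le\delta\,\omega_{t+1,D+1}\|x\|_1/\Gamma$. In both cases, (8) shows that the cost in (9) does not increase.

Since $\|\iota_{1,\emptyset}x\|_W\le2\|x\|_1/\Gamma$, the loading modes are contractions. Lemma 1(1) and $\Gamma b^{D/2}\le\sqrt n$ give $\|v_Z\|_1\le\sqrt n\,\|v\|_W$. Hence a sign mode has norm at most $2\kappa\sqrt{bn}/\Gamma=1$.

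Using a fine finite net of the dual unit sphere, embed $W$ in some $\mathbb R^{n_x}$ so that

$$\|v\|_W\le\|v\|_\infty\le(1+\delta)\|v\|_W.$$

Each map then has norm at most $1+\delta$ for $\|\cdot\|_\infty$. Extend it to $\mathbb R^{n_x}$ with the same bound by applying the Hahn–Banach theorem to each coordinate. (A similar polyhedral lifting is used for switching compensators in [12].) Thus $\rho(\Sigma)\le1+\delta$.

Finally, induction on $i\le L$ shows that $\mathscr R_i(\Sigma)\subseteq Z\oplus\bigoplus_{t\le i,\,w}V_{t,w}$. ∎

### B. Growth of small partial realizations

Let $\bar\Sigma$ be any $L$-partial realization of this $\Sigma$, of order $M\le n^2$. Put $\pi=\bar C_0$. Let $\bar R_i$ be the span of the columns of all $T_w\bar B_0$, where $w$ is a word of at most $i$ modes. By (2),

$$\pi\bar R_0=Z,\qquad\pi\bar R_L\subseteq W,\qquad\pi T_\alpha=A_\alpha\pi\ \text{ on }\bar R_{L-1}. \tag{10}$$

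Since $\dim\bar R_0\ge n$, some $i\in\{0,\dots,L-1\}$ satisfies $\dim\bar R_{i+1}-\dim\bar R_i\le(M-n)/L$. For this $i$, put

$$U=\bar R_i\cap\pi^{-1}(Z),\qquad U'=\bar R_{i+1}.$$

Then $\pi U=Z$, and every $T_\alpha$ maps $U$ into $U'$. By (7),

$$\dim(U'/U)\le\frac{M-n}{L}+n^{0.99}. \tag{11}$$

For $u\in U'$, let $\pi_Zu$ be the $Z$-component of $\pi u$.

**Lemma 4.** Let $0<\varepsilon\le1/2$ and $b\ge128/\varepsilon^2$. Let $U_0\subseteq U$ be a subspace with $\dim(U'/U_0)\le(1-\varepsilon)n$. Suppose that linear maps $G_\gamma$ on $\mathbb R^M$ and matrices $\tilde S_\gamma$ satisfy

$$G_\gamma U_0\subseteq U',\qquad\pi_ZG_\gamma=\tilde S_\gamma\pi\ \text{ on }U_0,\qquad\|\tilde S_\gamma-S_\gamma\|_{2\to2}\le\varepsilon^2/16.$$

If all $T_\alpha$ and all $G_\gamma$ have operator norm at most $\mu$ for some norm on $\mathbb R^M$, then

$$\mu\ge\tfrac\varepsilon2\,b^{1/125}.$$

*Proof.* **Step 1: normalization.** Rescale the norm so that $|\pi u|\le\|u\|$ on $U$, with $|\pi\xi|=\|\xi\|=1$ for some $\xi\in U$. Choose $\theta$ with $\langle\theta,\pi\xi\rangle\ge1/2$. Define $X_0:Z\to U'$ by

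$$X_0e_j=\frac{2\,T_{\theta,j}\xi}{\Gamma\langle\theta,\pi\xi\rangle}.$$

Then $\|X_0e_j\|\le4\mu/\Gamma$, and (10) gives $\pi_ZX_0=I$.

**Step 2: continuation beyond the horizon.** Given $X_t:Z\to U'$, let $P_t$ be the orthogonal projection of $Z$ onto $X_t^{-1}(U_0)$. Its rank is at least $\varepsilon n$. Define

$$X_{t+1}=\mathbb E_\gamma\,G_\gamma X_tP_tS_\gamma^{\mathrm T}.$$

This map again takes values in $U'$. All $X_t$ and $P_t$ are deterministic. The matrices $Q_t=\pi_ZX_t$ satisfy

$$Q_0=I,\qquad Q_{t+1}=\mathbb E_\gamma\,\tilde S_\gamma Q_tP_tS_\gamma^{\mathrm T}.$$

Put $a_0=1$ and $a_{t+1}=\operatorname{tr}(Q_tP_t)/n$. We claim that

$$a_t\ge(\varepsilon/2)^t,\qquad\|Q_t-a_tI\|_{\rm hs}\le\varepsilon a_t/2. \tag{12}$$

This is clear for $t=0$. If it holds for $t$, the Cauchy–Schwarz inequality gives

$$a_{t+1}\ge\varepsilon a_t-\|Q_t-a_tI\|_{\rm hs}\ge\varepsilon a_t/2. \tag{13}$$

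By Lemma 1(2),

$$\|Q_{t+1}-a_{t+1}I\|_{\rm hs}\le\Big(\frac6b+\frac{\varepsilon^2}{16}\Big)\|Q_tP_t\|_{\rm hs}\le\frac{\varepsilon^2}{8}\cdot2a_t\le\frac\varepsilon2a_{t+1}.$$

This proves (12).

**Step 3: a Gaussian average is large.** With $\ell$ as in Lemma 1, define $Y:Z\to U'$ by

$$Ye_l=\mathbb E_{s,\gamma}\big[s_l\,T_{s,\gamma}X_{\ell-1}P_{\ell-1}S_\gamma^{\mathrm T}e_l\big].$$

By (10), $\pi_ZY=\kappa\hat Q$, where $\hat Q$ is the diagonal part of $\mathbb E_\gamma S_\gamma Q_{\ell-1}P_{\ell-1}S_\gamma^{\mathrm T}$. Taking the diagonal part is a contraction for $\|\cdot\|_{\rm hs}$. The calculation in Step 2 therefore gives $\|\hat Q-a_\ell I\|_{\rm hs}\le\varepsilon a_\ell/2$.

Let $P$ be the orthogonal projection onto $Y^{-1}(U)$. Its rank is at least $\varepsilon n$, so $\operatorname{tr}(\hat QP)\ge n\varepsilon a_\ell/2$, as in (13). Let $g$ be a standard Gaussian vector. Conditioning on $Pg$, and then using $\|u\|\ge|\pi u|$ on $U$, we obtain

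$$(\mathbb E\|Yg\|^2)^{1/2}\ge(\mathbb E\|YPg\|^2)^{1/2}\ge\kappa\|\hat QP\|_F\ge\kappa\sqrt n\,(\varepsilon/2)^{\ell+1}. \tag{14}$$

**Step 4: the same average is small.** For $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_\ell)$, put

$$x_{\boldsymbol\gamma,j}=S_{\gamma_\ell}P_{\ell-1}\cdots S_{\gamma_1}P_0e_j,\qquad\varphi_{\boldsymbol\gamma,j}(s)=T_{s,\gamma_\ell}G_{\gamma_{\ell-1}}\cdots G_{\gamma_1}X_0e_j.$$

Then $\|\varphi_{\boldsymbol\gamma,j}(s)\|\le4\mu^{\ell+1}/\Gamma$. Expanding the recursion for $X_t$ gives

$$Yg=\sum_{j=1}^n\mathbb E_{\boldsymbol\gamma}\sum_{l=1}^ng_l\,(x_{\boldsymbol\gamma,j})_l\;\mathbb E_s[s_l\varphi_{\boldsymbol\gamma,j}(s)].$$

Apply the triangle inequality in $L^2$, then (3) for each pair $(\boldsymbol\gamma,j)$, and then Lemma 1(3). The result is

$$(\mathbb E\|Yg\|^2)^{1/2}\le O(\ln^{3/2}n)\,n^{3/4}\mu^{\ell+1}/\Gamma. \tag{15}$$

We have $\kappa\sqrt n\,\Gamma=n^{0.8}/(2\sqrt b)$ and $b\le n^{0.01}$. For large $n$, (14) and (15) therefore imply

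$$(2\mu/\varepsilon)^{\ell+1}\ge n^{0.04}.$$

Since $\ell+1\le5\ln n/\ln b$, it follows that $2\mu/\varepsilon\ge b^{1/125}$. ∎

Fix a power of two $b_0>1200^{125}$, and put $c_0=1/(4(b_0^\beta+1))$. We have not tried to optimize the constants.

**Theorem 3.** Let $\Sigma$ be the example of Lemma 3 with admissible parameters. Let $\bar\Sigma$ be an $L$-partial realization of $\Sigma$, of order $M$.

(a) Suppose that $\delta=1$, $0<\varepsilon\le1/2$ and $b\ge128/\varepsilon^2$. If $M\le n+L((1-\varepsilon)n-n^{0.99})$, then $\rho(\bar\Sigma)\ge\frac\varepsilon2b^{1/125}$.

(b) Suppose that $b=b_0$. If $M\le c_0Ln$, then $\rho(\bar\Sigma)\ge1+49\delta$.

*Proof.* In both cases $M\le n^2$.

For (a), apply Lemma 4 with $U_0=U$, $G_\gamma=T_\gamma$, $\tilde S_\gamma=S_\gamma$ and any $\mu>\rho(\bar\Sigma)$. Its hypotheses follow from (10) and (11).

For (b), suppose that $\rho(\bar\Sigma)<1+49\delta$. Choose a norm in which $\|T_\alpha\|\le1+49\delta\le50$ for all modes. Put $T'_\gamma=(T_\gamma-(1-\delta)I)/\delta$. Then $T'_\gamma U\subseteq U'$, and $\pi T'_\gamma=S_\gamma\pi$ on $U$. By a Neumann series, the operator

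$$100I-T'_\gamma=\delta^{-1}\big((1+99\delta)I-T_\gamma\big)$$

has an inverse of norm at most $1/50$. Define

$$G_\gamma=10^4(100I-T'_\gamma)^{-1}-100I,\qquad\tilde S_\gamma=100S_\gamma(100I-S_\gamma)^{-1}.$$

Then $\|G_\gamma\|\le300$ and $\|\tilde S_\gamma-S_\gamma\|_{2\to2}\le1/99$.

For $u\in U$, we have $G_\gamma(100I-T'_\gamma)u=100T'_\gamma u$. Thus $G_\gamma$ maps the subspace $(100I-T'_\gamma)U\subseteq U'$ into $U'$, and $\pi_ZG_\gamma=\tilde S_\gamma\pi$ on that subspace. Put

$$U_0=U\cap\bigcap_{\gamma=1}^q(100I-T'_\gamma)U.$$

Each of these $q+1$ subspaces has the same dimension as $U$. Hence (11) gives

$$\dim(U'/U_0)\le(q+1)(c_0n+n^{0.99})\le n/2.$$

Lemma 4 with $\varepsilon=1/2$ now gives $300\ge b_0^{1/125}/4$. This contradicts the choice of $b_0$. ∎

### C. Proof of the lower bounds in Theorem 1

Multiplying all modes of the example by $\rho/(1+\delta)$ gives a representation of rate at most $\rho$, with the same reachability spaces. A stable partial realization of it rescales to a partial realization of the original example with rate below $(1+\delta)/\rho$. It is therefore enough to exclude such rates.

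*Part (a).* Assume $c\le1/(20000\beta)$, and fix $\varepsilon\in(0,1/2]$. Take $L=D=N$ and $\delta=1$. Let $b$ be the largest power of two with $b^{\beta N}\le(r/2)^{0.01}$. Let $n$ be the largest multiple of $b$ with $n+n^{0.99}\le r$.

Then $n/r\to1$, and the parameters are admissible for large $r$. By (7), $\dim\mathscr R_N\le r$. Moreover, $b^{1/125}$ has order of magnitude $r^{1/(12500\beta N)}$. So for large $r$ we have $b\ge128/\varepsilon^2$ and

$$\tfrac\varepsilon2b^{1/125}\ge2r^{c/N}\ge2/\rho_r.$$

Theorem 3(a) gives $\liminf_{r\to\infty} F(N,r,\rho_r)/r\ge1+N(1-\varepsilon)$. Now let $\varepsilon\to0$.

*Part (b).* Put $h=\ln(1/\rho)$ and $K'=\min\{K,r^{1/6}\}$. Let $c_1\in(0,1/2]$ be a small absolute constant, specified below. Since $F\ge r$, we may assume, after decreasing $c$, that $K'$ exceeds a large absolute constant. Then $r$ is large as well.

Let $n$ be the power of two in $(r/8,r/4]$, and put $L=\lfloor c_1K'\rfloor$. Since $K\ge2$, we have $K\le2\ln r/h$. Therefore

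$$c_1K'/2\le L\le\min\{N,n^{1/6}\},\qquad Lh\le4c_1\ln n.$$

Suppose first that $h>1$. Take $\delta=1$ and $D=L$, and let $b$ be the least power of two with $b\ge(8e^h)^{125}$. Then $\ln b\le400h$, so the parameters are admissible if $c_1$ is small. By Theorem 3(a) with $\varepsilon=1/2$, any order at most $Ln/4$ forces a rate of at least $2e^h=(1+\delta)/\rho$.

Suppose next that $h\le1$. Take $\delta=h$, $b=b_0$ and $D=\lfloor c_2\ln n\rfloor$, where $c_2=1/(100\beta\ln b_0)$. If $c_1$ is small, then

$$\Pr[\operatorname{Bin}(L,\delta)>D]\le\Big(\frac{eL\delta}{D+1}\Big)^{D+1}\le\Big(\frac{4ec_1}{c_2}\Big)^{c_2\ln n}\le\frac1n.$$

So the parameters are admissible. By Theorem 3(b), any order at most $c_0Ln$ forces a rate of at least $1+49h\ge(1+h)e^h=(1+\delta)/\rho$.

In both cases, every stable $L$-partial realization of the scaled example has order greater than $c_0Ln$. Apply Lemma 2 successively $N-L$ times. The resulting representation has rate at most $\rho$ and $\dim\mathscr R_N\le2n+N\le r$. Hence

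$$F(N,r,\rho)\ge c_0Ln\ge c_0c_1rK'/16.\qquad∎$$

**Remark 1 (Minimal scalar examples and duality).** The lower bounds also hold for minimal single-input single-output representations. Give each column of $B$ and each row of $C$ its own additional vertex, with $A=0$ there. Let the new input or output matrix equal that column or row at this vertex, and zero at the remaining vertices. The rate and $\mathscr R_N$ do not change. Stacking columns and rows turns a stable partial realization of the new model into one of the old model, of the same order. Passing to a minimal realization increases neither the rate nor $\dim\mathscr R_N$.

By transposition, Theorem 1 also holds with $r$ bounding the codimension of the $N$-partial unobservability space of [1].

**Corollary 1 (Unbounded error).** For every $N\ge1$ and $\varepsilon\in(0,1)$, there is a representation $\Sigma$ with $\rho(\Sigma)\le1/2$ and the following property. Every $N$-partial realization of order at most $(N+1-\varepsilon)\dim\mathscr R_N(\Sigma)$ has an impulse response error that is unbounded over times and scheduling sequences.

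*Proof.* Apply Theorem 1(a) with $\rho=1/4$, and double $A(p)$. Every $N$-partial realization of the stated order then has rate at least $2$. This also applies to a minimal realization of its input-output map.

A minimal realization is reachable and observable (see [1]). Each entry of a product $\bar A(p(t))\cdots\bar A(p(1))$ is therefore a fixed linear combination of impulse response coefficients, obtained by attaching finitely many fixed prefixes and suffixes to the scheduling sequence. These coefficients must be unbounded, while those of $\Sigma$ are bounded. ∎

## VI. CONCLUSIONS

The order $r$ of LPV moment matching cannot in general be retained once stability is required. For fixed $N$ and large $r$, the worst case needs $(N+1-o(1))r$ states, asymptotically as many as the construction that simply ends the response after the matched horizon. The dependence on the decay rate is determined up to constants when $N\le r/2$ and $K\le r^{1/6}$.

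Three cases are not settled here. One is the range $K>r^{1/6}$. Another is that of few scheduling variables, since the examples use exponentially many. The third is the subclass satisfying the rank condition of the two-sided method in [1], which we do not claim for our examples.
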